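# Causal Identification in Almost All Markov Equivalent Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect is identifiable from a partial ancestral graph (PAG) only if it is identifiable in every causal diagram that the PAG represents. We study how far this requirement can be relaxed. Let ε be the fraction of those diagrams, over n observed variables and without selection bias, in which the effect is not identifiable. For amenable queries, where every proper possibly causal path starts with a visible edge, we show that ε is either zero or at least $8^{-n}$. We then prove that, for a constant $c>0$, it is NP-hard to distinguish $0<\varepsilon\le 2^{-cn}$ from $\varepsilon=1$. This holds for amenable queries with one treatment and one outcome, in PAGs without circle marks. Without amenability, the smallest positive ε is $2^{-\Theta(n^2)}$. In that setting, for a set of treatments, it is also NP-hard to tell whether a given adjustment formula is valid in almost all diagrams or the effect is identifiable in almost none.

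## 1 INTRODUCTION

Predicting the outcome of an intervention from passive observations requires assumptions about how the data were generated. When the assumptions take the form of a causal diagram, the problem is well understood. Tian's algorithm returns an expression for the effect whenever one exists (Tian, 2002; Huang and Valtorta, 2006; Shpitser and Pearl, 2006).

The diagram is often unknown, however. Conditional independences determine it only up to Markov equivalence, and the resulting class is summarized by a PAG (Zhang, 2008b). Jaber, Zhang and Bareinboim (2018) call an effect identifiable given a PAG if every diagram in the class identifies it with the same expression. They developed the algorithm **IDP** for this task and showed that it subsumes covariate adjustment. A later version is complete (Jaber et al., 2019), and completeness has been extended to selection bias (Chen and Mooij, 2026).

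These results leave the word "every" in the definition as the natural place for improvement. A class can contain $2^{\Theta(n^2)}$ diagrams, and one exception makes **IDP** fail. An investigator who knew that 99% of the diagrams identify the effect would act differently from one who knew that none does, yet **IDP** gives both the same answer.

In this paper, we determine how rare the exceptions can be and whether their rarity can be recognized. Let ε be the fraction of diagrams in the class that do not identify the effect. Our contributions are as follows.

1. For amenable queries, we show that $\varepsilon=0$ exactly when Tian's algorithm succeeds on one arbitrary maximal ancestral graph of the class. We deduce that $\varepsilon=0$ or $\varepsilon\ge 8^{-n}$.
2. We prove that distinguishing $0<\varepsilon\le2^{-cn}$ from $\varepsilon=1$ is NP-hard for amenable queries. For these queries, then, a tolerance below $8^{-n}$ adds nothing to the complete **IDP**, and any tolerance in $[2^{-cn},1)$ makes the problem NP-hard.
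3. Without amenability, we show that the smallest positive ε is $2^{-\Theta(n^2)}$. We also prove a hardness result, for treatment sets, that keeps the requirement of a common expression.

With other constants, all results hold for any prior that penalizes or rewards each edge by a fixed factor.

## 2 PRELIMINARIES

Bold letters denote sets of variables. The observed variables are $\mathbf V$, with $n=|\mathbf V|$. The query is $P_{\mathbf x}(\mathbf y)$, for disjoint $\mathbf X,\mathbf Y\subseteq\mathbf V$. There is no selection bias.

**Causal Diagrams.** A *diagram* $\mathcal G$ is a graph over $\mathbf V$ with directed and bi-directed edges and no directed cycle. Two nodes may be joined by an edge of each kind. We identify a DAG with latent variables with its latent projection, which is such a diagram. If $A\leftrightarrow B$, the two nodes are *spouses*. Every node is its own ancestor. The subgraph induced by $\mathbf A$ is $\mathcal G_{\mathbf A}$. A set is *c-connected* if its induced subgraph is connected by bi-directed edges, and the maximal such sets are *c-components*. A *sink* of a set is a member with no child in the set.

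**Ancestral Graphs.** A diagram is *ancestral* if no node is an ancestor of one of its spouses. A path is *inducing* if every interior node is a collider and an ancestor of an endpoint. The maximal ancestral graph (MAG) of $\mathcal G$ joins two nodes exactly when $\mathcal G$ has an inducing path between them. The edge is $A\to B$ if $A$ is an ancestor of $B$, and $A\leftrightarrow B$ if neither is an ancestor of the other. The MAG has the same ancestral relations and m-separations as $\mathcal G$ (Richardson and Spirtes, 2002).

A PAG $\mathcal P$ shows the edge marks shared by a Markov equivalence class of MAGs, with circles for the other marks. We write $[\mathcal P]$ for the set of all diagrams whose MAG is in this class. Each of these MAGs, read as a diagram, belongs to $[\mathcal P]$.

An edge $A\to B$ of a MAG or PAG is *visible* if some node $U\ne B$, not adjacent to $B$, has a path into $A$ whose interior nodes are all colliders and parents of $B$. If this path has interior nodes, its extension to $B$ is a *discriminating path* for $A$; that notion allows any edge between $A$ and $B$. We use three known facts.

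- **(F1)** If $A\leftrightarrow B$ is in $\mathcal G$ and $A\to B$ is in its MAG, the latter edge is invisible (Zhang, 2008a, Lemma 9).
- **(F2)** Equivalent MAGs have the same adjacencies and unshielded colliders. They also agree on whether $A$ is a collider on a path that is discriminating for $A$ in both (Spirtes and Richardson, 1996).
- **(F3)** Any two equivalent MAGs are connected by a sequence of equivalent MAGs, each step replacing one edge $A\to B$ by $A\leftrightarrow B$ or conversely (Zhang and Spirtes, 2005).

**Identification Given a Diagram.** Let $\mathbf D_{\mathcal G}$ be the set of ancestors of $\mathbf Y$ in $\mathcal G_{\mathbf V\setminus\mathbf X}$.

**Definition 1 (Hedge).** A *hedge* in $\mathcal G$ is a pair $(\mathbf F,\mathbf S)$ of c-connected sets such that $\mathbf F$ meets $\mathbf X$, every sink of $\mathbf F$ is in $\mathbf S$, and $\mathbf S\subseteq\mathbf D_{\mathcal G}$.

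The effect is identifiable in $\mathcal G$ exactly when there is no hedge. Indeed, by the completeness of Tian's algorithm, it is non-identifiable exactly when some c-component $\mathbf S$ of $\mathcal G_{\mathbf D_{\mathcal G}}$ has a c-connected proper superset whose sinks lie in $\mathbf S$. Such a superset meets $\mathbf X$, since otherwise it would lie in $\mathbf D_{\mathcal G}$. Conversely, given a hedge, enlarge $\mathbf S$ to such a c-component and take $\mathbf F\cup\mathbf S$. Note that hedges survive the addition of edges.

**Identification Given a PAG.** A path is *possibly directed* if none of its arrowheads points back toward its start. A path from $\mathbf X$ is *proper* if only its first node is in $\mathbf X$. The query is *amenable* if every proper possibly directed path from $\mathbf X$ to $\mathbf Y$ in $\mathcal P$ starts with a visible edge (Perković et al., 2018). In that case, in each MAG $\mathcal M$ of the class,

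$$\text{every directed edge from }\mathbf X\text{ to }\mathbf D_{\mathcal M}\text{ is visible.}\tag{1}$$

Fix $p\in(0,1)$, and put $q=1-p$ and $\lambda=p/q$. All constants below may depend on $p$.

**Definition 2 (Exception Rate).** Give a diagram with $e$ edges the weight $\lambda^e$, and let μ be the resulting probability distribution on $[\mathcal P]$. The *exception rate* ε is the μ-probability that $P_{\mathbf x}(\mathbf y)$ is not identifiable.

Equivalently, μ includes each edge independently with probability $p$ and then conditions on the result lying in $[\mathcal P]$. It is uniform when $p=1/2$. The complete **IDP** succeeds exactly when $\varepsilon=0$, and amenability is necessary for this (Jaber et al., 2019).

## 3 IDENTIFICATION FROM A SINGLE MAG

We first show that, for an amenable query, a hedge in any diagram of the class forces a hedge in every MAG of the class. We begin with two elementary properties of inducing paths.

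**Lemma 1.** (i) If an inducing path from $A$ to $B$ starts with an edge out of $A$, then $A$ is an ancestor of $B$. (ii) The interior nodes of an inducing path are c-connected, and each is a proper ancestor of an endpoint that is a spouse of an interior node.

*Proof.* Edges between colliders are bi-directed. Suppose the path starts with $A\to U$ and $U$ is interior. By acyclicity, $U$ is an ancestor of $B$. Then so are $A$ and all interior nodes. The last edge therefore cannot be out of $B$, and is bi-directed. The case of an edge out of $B$ is symmetric, and the remaining cases are immediate. ∎

**Lemma 2.** Let $e$ be either $A\leftrightarrow B$, or $A\to B$ with $A$ an ancestor of $B$ in $\mathcal G$. Suppose $\mathcal G$ has an inducing path between $A$ and $B$ with an arrowhead at each endpoint where $e$ has one. Then adding $e$ does not change the MAG. In particular, any edge of the MAG can be added.

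*Proof.* Ancestral relations do not change. In an inducing path that uses $e$, replace $e$ by the given path. The result is a walk in $\mathcal G$ on which every interior occurrence of a node is a collider and an ancestor of an endpoint. Removing closed subwalks preserves both properties and leaves an inducing path. The last claim follows from Lemma 1(i). ∎

The next notion lets us simplify a hedge.

**Definition 3 (Absorption).** In a diagram $\mathcal H$, a node $B$ *absorbs* a set Γ if:

- (A1) all members of Γ, and all their parents, are parents of $B$;
- (A2) every spouse of a member of Γ is in $\Gamma\cup\{B\}$ or is a spouse of $B$;
- (A3) if $B\in\mathbf D_{\mathcal H}$, then $\Gamma\cap\mathbf X=\emptyset$.

**Lemma 3.** Let $(\mathbf F,\mathbf S)$ be a hedge in $\mathcal H$, and let $B$ absorb Γ. Write $\mathbf T'=(\mathbf T\setminus\Gamma)\cup\{B\}$ for any set $\mathbf T$.

(i) If $B\in\mathbf F$, then $(\mathbf F',\mathbf S)$ is a hedge.

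(ii) If $B\in\mathbf D_{\mathcal H}$ and $\mathbf S$ meets Γ, then $((\mathbf F\cup\mathbf S)',\mathbf S')$ is a hedge.

*Proof.* Suppose $\mathbf T$ is c-connected and meets $\Gamma\cup\{B\}$. Contracting Γ onto $B$ shows, by (A2), that $\mathbf T'$ is c-connected. By (A1), a node of $\mathbf T'\setminus\{B\}$ with a child in $\mathbf T$ has a child in $\mathbf T'$.

(i) No child of $B$ is in Γ, so every sink of $\mathbf F'$ is a sink of $\mathbf F$. If $\mathbf F'$ missed $\mathbf X$, a directed path in $\mathbf F'$ from $B$ to a sink would give $B\in\mathbf D_{\mathcal H}$. By (A3), $\mathbf F$ would then miss $\mathbf X$ too, a contradiction.

(ii) The set $\mathbf F\cup\mathbf S$ is c-connected, because the sinks of $\mathbf F$ lie in $\mathbf S$. Every sink of $(\mathbf F\cup\mathbf S)'$ lies in $\mathbf S'\subseteq\mathbf D_{\mathcal H}$. By (A3), no node of $\mathbf X$ is removed. ∎

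**Lemma 4.** Let $\mathcal H$ be obtained from a MAG $\mathcal M$ by adding $A\leftrightarrow B$ alongside some edges $A\to B$. Suppose that, for each such edge, $B$ absorbs in $\mathcal H$ a set containing $A$. If $\mathcal H$ has a hedge, so does $\mathcal M$.

*Proof.* Choose a hedge of $\mathcal H$ with $|\mathbf S|$ minimum and, subject to this, $|\mathbf F|$ minimum. By Lemma 3(ii), no added edge lies within $\mathbf S$. By Lemma 3(i), none lies within $\mathbf F$. The two graphs have the same directed edges, so this is a hedge of $\mathcal M$. ∎

**Theorem 1.** Let the query be amenable, and let $\mathcal M$ be any MAG represented by $\mathcal P$. Then $\varepsilon=0$ if and only if the effect is identifiable in $\mathcal M$ read as a diagram.

*Proof.* One direction holds because $\mathcal M\in[\mathcal P]$. By (F3), the other follows from two claims.

*Claim 1: if $\mathcal G\in[\mathcal P]$ has a hedge, so does its MAG $\mathcal M_0$.*

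Extend $\mathcal G$ to an edge-maximal diagram $\mathcal H$ with MAG $\mathcal M_0$. It has a hedge, and it contains $\mathcal M_0$ by Lemma 2. Its other edges are bi-directed edges alongside directed edges of $\mathcal M_0$.

Consider such a pair $A\to B$, $A\leftrightarrow B$. Let Γ be the c-component of $B$ in the subgraph of $\mathcal H$ induced by the ancestors of $B$, with $B$ itself removed. Then $A\in\Gamma$. Each $W\in\Gamma$ has a bi-directed inducing path to $B$ within $\Gamma\cup\{B\}$. By Lemma 2 and maximality, $\mathcal H$ contains both $W\to B$ and $W\leftrightarrow B$.

For $U\notin\Gamma\cup\{B\}$, prefixing this path with $U\to W$ or $U\leftrightarrow W$ again gives an inducing path. Hence $\mathcal H$ contains $U\to B$ or $U\leftrightarrow B$, respectively. This proves (A1) and (A2). Each edge $W\to B$ is invisible by (F1), so (1) gives (A3). Lemma 4 now proves the claim.

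*Claim 2: let $\mathcal M_1,\mathcal M_2$ be MAGs of the class that differ only in that $A\to B$ in $\mathcal M_1$ is $A\leftrightarrow B$ in $\mathcal M_2$. Then both have a hedge or neither does.*

The edge $A\to B$ is invisible. Otherwise, the change would turn $A$ into a collider on an unshielded triple or a discriminating path, contrary to (F2).

Let Γ be the c-component of $A$ in the subgraph of $\mathcal M_1$ induced by the parents of $B$. By invisibility, every parent or spouse $U\notin\Gamma$ of a member of Γ is adjacent to $B$. If $U$ is such a parent, it is an ancestor of $B$, so $U\to B$. If $U$ is such a spouse, then $U\to B$ would put it in Γ and $B\to U$ would violate ancestrality, so $U\leftrightarrow B$.

A path witnessing the visibility of $W\to B$, for $W\in\Gamma$, would have its interior in Γ. Its first node would thus be adjacent to $B$. So all these edges are invisible, and (1) gives (A3). Hence $B$ absorbs Γ, both in $\mathcal M_1$ and in $\mathcal M_1\cup\mathcal M_2$.

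A hedge of $\mathcal M_2$ is a hedge of $\mathcal M_1\cup\mathcal M_2$, and Lemma 4 then gives a hedge of $\mathcal M_1$.

Conversely, let $(\mathbf F,\mathbf S)$ be a hedge of $\mathcal M_1$. Every parent of $A$ is a parent of $B$, so $\mathbf D_{\mathcal M_1}\setminus\{A\}\subseteq\mathbf D_{\mathcal M_2}$. If $A\in\mathbf S\setminus\mathbf D_{\mathcal M_2}$, then $B\in\mathbf D_{\mathcal M_1}$, and Lemma 3(ii) removes $A$ from $\mathbf S$. We may therefore assume $\mathbf S\subseteq\mathbf D_{\mathcal M_2}$. By Lemma 3(i), we may also assume that $\mathbf F$ does not contain both $A$ and $B$. The pair is then a hedge of $\mathcal M_2$. ∎

A hedge uses few edges, and the edges of a MAG can always be added to its diagrams. Together these facts bound the exception rate from below.

**Theorem 2.** For an amenable query, either $\varepsilon=0$ or $\varepsilon\ge p^{3n}$.

*Proof.* Suppose $\varepsilon>0$, and fix a MAG $\mathcal M$ of the class. By Theorem 1 it has a hedge, and we may assume $\mathbf S\subseteq\mathbf F$. Form a set $E$ of at most $3n$ edges of $\mathcal M$ from:

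- a bi-directed spanning tree of $\mathbf F$ that extends a spanning tree of $\mathbf S$;
- one edge to a child in $\mathbf F$ for each non-sink of $\mathbf F$;
- for each node of $\mathbf D_{\mathcal M}\setminus\mathbf Y$, the first edge of a shortest directed path to $\mathbf Y$ that avoids $\mathbf X$.

Every diagram containing $E$ has the hedge $(\mathbf F,\mathbf S)$.

Group the diagrams with MAG $\mathcal M$ according to their edges outside $E$. By Lemma 2, each group has a member containing all of $E$. Its share of the group's weight is at least $\lambda^{|E|}/(1+\lambda)^{|E|}\ge p^{3n}$. Summing over groups and MAGs gives the bound. ∎

## 4 SWITCH-GRAPH PROPERTIES

Even a PAG without circles can represent many diagrams, because one of its edges may stand for a longer inducing path. We now build PAGs in which these alternatives can be described exactly.

**Definition 4 (Frame).** A *frame* is an ancestral graph with a *relay* node $R$, a set of nodes called *hubs*, and a family of c-components called *blocks*. Each block Γ is assigned a set $h(\Gamma)$ of hubs. We require that:

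- no block contains $R$ or a hub, and no block node is a proper ancestor of a node of the same block;
- every block node is a parent of $R$, and $R$ is the only parent of each hub;
- no two hubs are adjacent.

**Definition 5 (Switch Graph).** The *switch graph* $\mathcal M$ of a frame is built in three steps.

1. Give each block node $W$ a new parent $I_W$.
2. For each block Γ and each $B\in h(\Gamma)$, add the *switch edges* $U\to B$ for all $U\in\Gamma\cup\mathrm{Pa}(\Gamma)$.
3. Place each node outside the blocks on a bi-directed 4-cycle with three new nodes of its own, called *anchors*.

A *link* is an edge $W\leftrightarrow B$ with $W\in\Gamma$ and $B\in h(\Gamma)$. If a diagram contains one, we say that Γ is *linked* to $B$. Let $\mathcal M^+$ be $\mathcal M$ with all links added. We call $\mathcal M$ *regular* if every interior node of every inducing path of $\mathcal M^+$ is a block node.

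Each switch edge shortcuts a directed path through $R$. Hence $\mathcal M$ is ancestral, and deleting switch edges does not change ancestral relations.

**Proposition 1.** A regular switch graph $\mathcal M$ is a MAG and equals its own PAG. Every directed edge out of a node outside the blocks is visible. The diagrams it represents are exactly those obtained by adding links and deleting switch edges subject to two rules:

- (R1) each block is linked to at most one hub;
- (R2) $U\to B$ is deleted only if $U\in\Gamma\cup\mathrm{Pa}(\Gamma)$ for some block Γ linked to $B$.

*Proof.* Let $\mathcal G\subseteq\mathcal M^+$ have the ancestral relations of $\mathcal M$. Consider an inducing path of $\mathcal G$ with interior nodes. By regularity, they lie in one block Γ. By Lemma 1(ii), one endpoint is a spouse of a member of Γ and a proper descendant of a member. It must be a hub $B$ linked to Γ. The other endpoint is then in $\Gamma\cup\mathrm{Pa}(\Gamma)$ or is a second hub linked to Γ.

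Suppose that $\mathcal G$ contains all non-switch edges of $\mathcal M$. Then every pair of the kind just described is indeed joined by an inducing path, since Γ is c-connected and consists of ancestors of $B$. So $\mathcal G$ has MAG $\mathcal M$ exactly when (R1) and (R2) hold. Taking $\mathcal G=\mathcal M$ shows that $\mathcal M$ is a MAG.

We next check that all marks are invariant, using (F2). At a node outside the blocks, the two edges of its 4-cycle form an unshielded collider. Every other edge at that node forms an unshielded triple with them. This fixes all marks at the node and makes its outgoing edges visible.

In particular, $I_W\to W$ is invariant for each $W\in\Gamma$. It forms an unshielded triple with every other edge at $W$, except those to $h(\Gamma)$. The marks at $W$ on these other edges are thus fixed, and the outgoing ones are visible. The edges $W\to B$ with $B\in h(\Gamma)$ are fixed by $W\to R\to B$.

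Finally, let $\mathcal G$ be any diagram with MAG $\mathcal M$. By (F1), $\mathcal G\subseteq\mathcal M^+$. By the first paragraph, no inducing path with interior nodes joins the ends of a non-switch edge of $\mathcal M$. So $\mathcal G$ contains all these edges, and the second paragraph applies. ∎

Thus μ draws the links and switch edges independently, each with probability $p$, and conditions on (R1) and (R2). We call a draw satisfying both rules *legal*.

For example, take the frame $K\to W\to R\to B^\pm$, with the single block $\{W\}$ assigned both hubs. The switch edges run from $K$, $W$ and $I_W$ to each hub. There are 17 diagrams: one without links, and eight for each link. The effect of $W$ on $B^+$ fails to be identifiable exactly when $W\to B^+$ and $W\leftrightarrow B^+$ are both present. Under the uniform distribution, $\varepsilon=4/17$.

## 5 IDENTIFICATION IN ALMOST ALL DIAGRAMS

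We reduce from set splitting. An instance consists of $m$ triples over $k\le3m$ elements, each of which occurs in some triple. A coloring of the elements by $+$ and $-$ *splits* a triple if the triple receives both signs. There is a rational $\gamma\in(0,1/2]$ for which it is NP-hard to distinguish the following cases (Guruswami, 2004):

- **Yes:** some coloring splits every triple.
- **No:** every coloring leaves at least $\gamma m$ triples unsplit.

We also need a small circuit that recognizes such a gap. The construction is a standard use of expanders, in the spirit of Hoory et al. (2006).

**Lemma 5.** One can construct in polynomial time a circuit of $O(m)$ binary AND and OR gates on $m$ bits that outputs 0 if at most $\gamma m/2$ bits are 1, and outputs 1 if at least $\gamma m$ bits are 1.

*Proof.* For each $\beta>0$ there is a $d$ such that, for every $m$, one can construct in polynomial time a $d$-regular multigraph on $m$ vertices whose nontrivial normalized eigenvalues are at most β in absolute value. It suffices to add loops to, and take a fixed power of, a family of expanders of all sizes (see Dinur, 2007). Choose β with $16\beta^2/\gamma^2\le\gamma/4$.

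Place the bits on the vertices. Let $a$ be their mean, and $a_v$ the mean over the neighbors of $v$. Then $\sum_v(a_v-a)^2\le\beta^2m$, so at most $\gamma m/4$ vertices have $|a_v-a|\ge\gamma/4$.

At $\lceil m/2\rceil$ vertices, compute whether $a_v\ge3\gamma/4$, using a constant number of gates each. If $a\le\gamma/2$, the new bits have mean at most $\gamma/2$. If $a\ge\gamma$, they have mean at least $1-\gamma/2\ge\gamma$. Repeat until one bit remains. The layer sizes sum to $O(m)$. ∎

### 5.1 ALMOST ALL VERSUS NONE

**Theorem 3.** There is a constant $c>0$ such that it is NP-hard to distinguish $0<\varepsilon\le2^{-cn}$ from $\varepsilon=1$. This holds for amenable queries with one treatment and one outcome, in PAGs without circles.

In the construction, links encode a coloring. A split triple leaves more edges optional than an unsplit one, so μ favors good colorings. A circuit inside the graph then makes the existence of a hedge depend on the quality of the coloring.

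Let $t$ be a constant, chosen below. A *unit* is a pair $u=(\tau,i)$, where τ is a triple and $1\le i\le t$. Let Φ be the circuit with one input $K_u$ per unit that takes the AND of the $t$ inputs of each triple and applies Lemma 5 to the results. We may assume that its output $g^*$ is an OR gate, possibly with equal inputs.

The frame has relay $R$, hubs $B^+$ and $B^-$, the edges through $R$ required by Definition 4, and three further parts.

**Units.** For $u=(\tau,i)$, include

$$K_u\to W_{u,j}\to H_u^s\qquad(j\in\tau,\ s\in\{+,-\}).$$

For each element $j$, join all nodes $W_{u,j}$ in a bi-directed path. They form a block $\Gamma_j$, assigned both hubs. Each $\{H_u^s\}$ is a block assigned only $B^s$.

**Query.** The query is $P_x(y)$. Include

$$B^\pm\to X\to Z\to Y,\qquad L\to Z,\qquad O\to Y,$$

$$Z\leftrightarrow O\leftrightarrow g^*,\qquad L\leftrightarrow X,\qquad L\leftrightarrow B^\pm,\qquad L\leftrightarrow K_u\ \text{ for all }u.$$

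**Gates.** Each gate $g$ of Φ, with inputs $a$ and $b$, is a node. For an OR gate, include $g\to a$, $g\to b$ and $g\leftrightarrow L$. For an AND gate, add a node $g'$ and include $g\to a$, $g'\to b$ and $g\leftrightarrow g'\leftrightarrow L$.

This graph is acyclic. The nodes $L$, $O$ and $g'$ have no parents and are not ancestors of their spouses. No node $W_{u,j}$ is an ancestor of another. These observations cover all bi-directed edges, so we have a frame. Its switch graph $\mathcal M$ has $n=O(m)$ nodes.

**Lemma 6.** $\mathcal M$ is regular, and the query is amenable.

*Proof.* Call a node *inert* if it is not interior to any inducing path of $\mathcal M^+$. By Lemma 1(ii), a node is inert if all spouses of its proper descendants are inert. This applies in turn to the anchors and $Y$, to $Z$ and $O$, to $X$ and $L$, and to the hubs.

After these nodes are deleted, the c-components of $\mathcal M^+$ are the blocks, the pairs $\{g,g'\}$, and single nodes. Consider a component that is not a block. No member is a proper ancestor of another. Its outside spouses are among $L$, $O$ and the anchors, none of which has a parent. By Lemma 1(ii), it cannot contain the interior of an inducing path.

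The only edge out of $X$ is visible by Proposition 1, which gives amenability. ∎

In a diagram, call a unit $u$ *silent* if all ten switch edges out of $K_u$, the $W_{u,j}$ and the $H_u^\pm$ are absent.

**Lemma 7.** Let $\mathcal G$ be a diagram represented by $\mathcal M$.

(i) Set $K_u=1$ exactly when $K_u$ has an edge to a hub. If Φ outputs 1, then $\mathcal G$ has a hedge.

(ii) Set $K_u=1$ exactly when $u$ is not silent. If $\mathcal G$ has a hedge, then Φ outputs 1.

*Proof.* We have $\mathbf D_{\mathcal G}=\{Y,Z,O,L\}$.

(i) Let $\mathbf F$ consist of $Z,O,L,X,B^\pm$, all inputs and gates of value 1, and $g'$ for each AND gate $g$ of value 1. It is c-connected through $L$ and the path $L\leftrightarrow g^*\leftrightarrow O\leftrightarrow Z$. Its only sinks are $Z$ and $O$. So $(\mathbf F,\{Z,O\})$ is a hedge.

(ii) Let $(\mathbf F,\mathbf S)$ be a hedge. Every node of $\mathbf F\setminus\mathbf D_{\mathcal G}$ has a child in $\mathbf F$, so $\mathbf F$ contains no anchor. As $\mathbf F$ is c-connected and contains $X$, it excludes $R$, whose only spouses are anchors. It contains $Z$, the only child of $X$. A bi-directed path in $\mathbf F$ from $Z$ to $X$ must begin $Z\leftrightarrow O\leftrightarrow g^*$. Thus $g^*\in\mathbf F$.

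An OR gate in $\mathbf F$ has an input in $\mathbf F$. If an AND gate $g$ is in $\mathbf F$, then so is $g'$, its only spouse other than anchors. Both inputs of $g$ are then in $\mathbf F$.

An input $K_u\in\mathbf F$ has a directed path in $\mathbf F$ to $\mathbf D_{\mathcal G}$. This path avoids $R$, so it leaves the unit by a switch edge, and $u$ is not silent. By induction, every gate in $\mathbf F$ has value 1. ∎

*Proof of Theorem 3.* Given a diagram, put $\sigma_j=s$ if $\Gamma_j$ is linked to $B^s$, and $\sigma_j=0$ if it is not linked.

*No instances.* In every diagram, at least $\gamma m$ triples lack one of the two signs under σ. By (R2), every $K_u$ of such a triple has an edge to a hub. Lemma 7(i) gives a hedge, so $\varepsilon=1$.

*Yes instances.* Lemma 7(i), applied to $\mathcal M$ itself, gives $\varepsilon>0$. For the upper bound, draw all links and switch edges independently. Fix $\sigma\in\{+,-,0\}^k$. The event that the draw is legal and realizes σ is an intersection of independent events, one for each element and one for each unit.

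The event for element $j$ concerns the links of $\Gamma_j$ and the switch edges out of the nodes $I_W$ with $W\in\Gamma_j$. Let $d=|\Gamma_j|$. If $\sigma_j\ne0$, its probability is

$$\alpha_j=(1-q^d)\,q^d\,p^d.$$

If $\sigma_j=0$, its probability is $q^{2d}p^{2d}\le\alpha_j$.

The event for a unit $u$ concerns its ten switch edges, the links of $H_u^\pm$, and the switch edges out of $I_{H_u^\pm}$. Suppose that $r_s$ elements of its triple have sign $s$. The edges to $B^s$ are legal with probability $f(r_s)$, where

$$f(0)=p\,(p+qp^5),\qquad f(r)=p+qp^{5-r}\quad(r=1,2,3).$$

Indeed, $K_u\to B^s$ is required exactly when $r_s=0$. If $H_u^s$ is linked, nothing else is required. Otherwise, we need the edges from $H_u^s$, from $I_{H_u^s}$, and from $3-r_s$ of the nodes $W_{u,j}$.

The function $f$ is increasing. Since $p(p+qp^2)<p$,

$$f(0)f(3)=(p+qp^5)\cdot p(p+qp^2)<(p+qp^4)(p+qp^3)=f(1)f(2)=:w.$$

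So a unit is legal with probability at most $w$, with equality if its triple is fully colored and split. If $r_+,r_-\ge1$, it is legal and silent with probability $p^2q^{10}$. Hence, for every σ, a unit is legal and not silent with probability at most

$$\max\{w-p^2q^{10},\ f(0)f(3)\}=\theta w,$$

where $\theta<1$ depends only on $p$.

Let $N=w^{mt}\prod_j\alpha_j$. A coloring that splits every triple shows that the draw is legal with probability at least $N$. Call a triple *noisy* if none of its $t$ units is silent. For a fixed σ and a fixed set $J$ of triples, the probability that the draw is legal, realizes σ, and makes all of $J$ noisy is at most $N\theta^{t|J|}$. A union bound gives

$$\mu(\text{more than }\gamma m/2\text{ triples are noisy})\le3^k\,2^m\,\theta^{t\gamma m/2}\le\big(54\,\theta^{t\gamma/2}\big)^m.$$

Choose $t$ with $\theta^{t\gamma/2}\le1/108$. By Lemmas 5 and 7(ii), a diagram with a hedge has more than $\gamma m/2$ noisy triples. Thus $\varepsilon\le2^{-m}\le2^{-cn}$ for a suitable $c>0$. ∎

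**Corollary 1.** Consider deciding whether $\varepsilon\le\delta(n)$ for amenable queries. If $0\le\delta(n)<p^{3n}$, this is equivalent to identifiability given the PAG and takes polynomial time. If $2^{-cn}\le\delta(n)<1$, it is NP-hard.

*Proof.* Combine Theorems 1–3. A MAG of the class can be constructed from the PAG in polynomial time (Zhang, 2008b). ∎

### 5.2 A COMMON EXPRESSION

In Theorem 3, different diagrams may identify the effect by different expressions. The next result keeps the requirement of a common expression. Its queries have several treatments and are not amenable.

**Theorem 4.** There is a constant $c>0$ such that, given a PAG without circles, a set $\mathbf X$ with parents $\mathbf Z$, and a node $Y$, it is NP-hard to distinguish the following cases:

(a) $P_{\mathbf x}(y)=\sum_{\mathbf z}P(y\mid\mathbf x,\mathbf z)P(\mathbf z)$ is valid in a set of diagrams of μ-probability at least $1-2^{-cn}$;

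(b) $\varepsilon\ge1-2^{-cn}$.

*Proof.* Use hubs $Y=B^+$, $B^-$ and $B^0$, with the following blocks.

| Block | Assigned hubs |
|---|---|
| $\{W_j\}$, for each element $j$ | $B^+,B^-$ |
| $\mathbf X$, a path $X_1\leftrightarrow\dots\leftrightarrow X_m$ | $B^+,B^0$ |
| $\{H^0\}$ | $B^0$ |
| $\{H^+\}$ | $B^+$ |

Let $t$ be a large constant with $\gamma t/2$ an integer, and put $\ell=\gamma tm/2$. For each triple τ, add $t$ nodes $K_{\tau,i}$ with children $X_1$, $H^0$, and $W_j$ for $j\in\tau$. Add nodes $J_1,\dots,J_\ell$ with children $X_1$ and $H^+$. Add the relay and its edges.

The switch graph has $O(m)$ nodes. Its hubs and anchors are childless, and the other nodes outside the blocks have only anchors as spouses. It is therefore regular by Lemma 1(ii).

Call a link or switch edge a *control edge* unless it leaves a $K$-node or a $J$-node. There are at most $6m$ block nodes, and so at most $36m$ control edges. The *cost* of a legal setting of the control edges is the number of switch edges out of $K$-nodes and $J$-nodes that (R2) then requires.

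Each setting has probability at least $\min(p,q)^{36m}$. A setting of cost φ extends to a legal draw with probability $p^\varphi$. So if some setting has cost $\varphi_0$, then

$$\mu(\text{cost}\ge\varphi_0+\ell)\le\frac{p^\ell}{\min(p,q)^{36m}}\le2^{-m},\tag{2}$$

provided $t$ is large enough.

*Yes instances.* Link the $W_j$ according to a coloring that splits every triple, link $\mathbf X$ to $B^0$, and link $H^+$ to $B^+$. The cost is zero. If $\mathbf X$ is not linked to $B^0$, the $\ell$ edges $J_i\to B^0$ are required. By (2), $\mathbf X$ is linked to $B^0$ with probability at least $1-2^{-m}$.

In that case, a path leaving $\mathbf X$ by an edge into $\mathbf X$ next meets either a non-collider in $\mathbf Z$ or the childless collider $B^0$. It is blocked by $\mathbf Z$. Since $\mathbf Z$ contains no descendant of $\mathbf X$, Rules 2 and 3 of the do-calculus (Pearl, 1995) give the formula in (a).

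*No instances.* Link every $W_j$ to $B^-$, link $\mathbf X$ to $B^+$, and link $H^0$ to $B^0$. The cost is $\ell$. If $\mathbf X$ is not linked to $B^+$, every $K$-node of a triple lacking a sign requires an edge. The cost is then at least $\gamma mt=2\ell$. By (2), $\mathbf X$ is linked to $Y$ with probability at least $1-2^{-m}$.

Given this event, the edges $X_i\to Y$ and $X_i\leftrightarrow Y$ are drawn independently, conditioned only on some link being present. So some $X_i$ has both edges with probability at least $1-(1-p^2)^m$. Then $(\{X_i,Y\},\{Y\})$ is a hedge. Hence

$$\varepsilon\ge(1-2^{-m})\big(1-(1-p^2)^m\big),$$

which gives (b) for a suitable $c$. ∎

### 5.3 THE SMALLEST EXCEPTION RATE

The last construction shows that amenability is needed in Theorem 2.

**Theorem 5.** Over PAGs with $n$ nodes, the smallest positive exception rate is $2^{-\Theta(n)}$ for amenable queries and $2^{-\Theta(n^2)}$ for arbitrary queries. Both orders are attained with one treatment and one outcome.

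*Proof.* Adding isolated nodes does not change ε. The amenable case thus follows from Theorem 2 and the construction of Theorem 3, applied to $m$ disjoint triples. In general, there are $3\binom n2$ possible edges, so every diagram of the class has probability at least $\min(p,q)^{3n^2/2}$. It remains to give a matching example.

Let $t\ge4$, and let Γ be a bi-directed cycle of $t$ nodes, one of which is $X$. Add nodes $Y,B_1,\dots,B_t$, each a child of every node of Γ. Add $B_i\to B_j$ for all $i<j$. This is a MAG $\mathcal M$, in which Γ m-separates $Y$ from each $B_i$.

By (F2), the arrowheads on the cycle are invariant, as are those on the edges leaving Γ. So in every diagram of the class, the nodes of Γ have no parents. An inducing path between two of them is therefore a single edge, and the whole cycle is present.

Call a diagram *bad* if $Y$ has a spouse. In any other diagram, $Y$ is unconfounded and its parents lie in Γ, so adjusting for $\Gamma\setminus\{X\}$ identifies $P_x(y)$. Adding $X\leftrightarrow Y$ to $\mathcal M$ creates a hedge and no new adjacency in the MAG. Hence $0<\varepsilon\le\mu(\text{bad})$.

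Given a topological order of the $B_i$, there are $e=2t^2+t(t-1)$ possible edges incident to them. A bad diagram has none of the $t^2$ bi-directed edges between Γ and the $B_i$, since any of them would m-connect $Y$ and some $B_i$ given Γ. The bad diagrams thus have total weight at most $t!\,(1+\lambda)^{e-t^2+3t}$.

To bound the weight of the class from below, fix the following $O(t)$ edges: the cycle, all directed edges from Γ to $Y$ and to $B_1$, the path $B_1\to\dots\to B_t$, and all edges $X\leftrightarrow B_i$. They produce all ancestral relations and adjacencies of $\mathcal M$. Any subset of the other possible edges at the $B_i$ can be added without changing the MAG, because $Y$ has no spouses and Γ has no parents. So the class has weight at least $2^{-O(t)}(1+\lambda)^e$, and

$$\varepsilon\le2^{O(t\log t)}(1+\lambda)^{-t^2}.$$

Since $n=2t+1$, this is $2^{-\Omega(n^2)}$. ∎

### 5.4 COMPARISON TO STATE OF THE ART

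The completeness theorems of Jaber et al. (2019) and Chen and Mooij (2026) concern whether any exception exists. They do not measure how many there are. Theorem 1 is close in spirit to the graphical criterion of Jaber et al. (2019), which is stated on the PAG, and to the reduction of adjustment in an amenable PAG to a single MAG (Perković et al., 2018). Theorem 2 needs the form given here, with a hedge in every MAG. By Theorem 3, the MAG cannot be replaced by an arbitrary diagram of the class.

Akbari et al. (2023) give edges independent probabilities and show that finding the most probable identifying subgraph is NP-hard. In that model, the probability of identifiability can be estimated to small additive error by sampling. Theorem 3 shows that, after conditioning on a PAG, achieving any fixed additive error below $1/2$ is NP-hard.

Wang and Zhou (2026) also reduce from two-coloring triples, to show that orienting circles under background knowledge is NP-hard. Our hard PAGs have no circles. Their difficulty comes from the diagrams behind a single MAG.

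Hyttinen et al. (2015) use a SAT solver to examine the diagrams of a class, and Jaber et al. (2018) suggest that logical rules derived from **IDP** could help it scale. Theorem 3 limits this program. Unless P = NP, no polynomial-time rules can separate the failures of **IDP** caused by a vanishing fraction of diagrams from those shared by all of them.

## 6 CONCLUSION

We studied identification under Markov equivalence when some diagrams are allowed to be exceptions. For amenable queries, a tolerance first admits new effects at $2^{-\Theta(n)}$, and the problem becomes NP-hard on the same scale. Without amenability, the exception rate can be as small as $2^{-\Theta(n^2)}$. We have not matched the constants in the exponents. For non-amenable queries, the complexity of tolerances between the two scales remains open.
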